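# Sharp Generalisation Bounds for Probabilistic Risk-averse Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse robust learning scores each example by the entropic value-at-risk (EVaR) of its loss under random perturbations. The generalisation bound stated for this objective by Zhang *et al.* [2024] fixes the tilt parameter and grows exponentially with it, although EVaR optimises the tilt over an unbounded range. We remove this dependence and determine the worst-case generalisation gap up to universal constants, jointly in the number of examples $N$, the number of perturbations $M$, the risk level $\gamma\le1/2$ and the Rademacher complexity. For a fixed risk level and Rademacher complexity $O(1/\sqrt N)$, the gap has order

$$\sqrt{\frac{\ln N}{N\ln\ln N}}+\frac1{\ln M}.$$

The first term is also the minimax excess risk of proper learning. It comes from a contraction inequality for convex risk measures that does not depend on $M$.

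## 1 Introduction

A deployed neural network meets noisy inputs as well as deliberate attacks. Probabilistically robust learning [Robey *et al.*, 2022] therefore asks for accuracy on most perturbations of an input. The PRASS method of Zhang *et al.* [2024] pursues this by minimising the EVaR of the perturbed loss. For a $\Gamma$-Lipschitz loss in $[0,c]$ and a fixed tilt $\zeta$, their Theorem 1 states that, with probability $1-\alpha$, the population risk exceeds the empirical objective by at most

$$\frac{2e^{\zeta(c+\Gamma)}}{\zeta}\,\overline{\mathrm{Rad}}(\mathcal F)+3e^{c\zeta}\sqrt{\frac{\ln(1/\alpha)}{2N}},\tag{1}$$

where $\overline{\mathrm{Rad}}$ is the Rademacher complexity averaged over the perturbed samples.

Two issues remain. Firstly, EVaR takes an infimum over $\zeta$ for each example and each hypothesis. Large tilts matter when the risk level is small or errors are rare, and there Eq. 1 is vacuous. Secondly, the Monte Carlo objective is biased, and Eq. 1 needs an additional term in $M$ to be valid (Section 5).

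Our contributions are as follows. **(C1)** We prove a contraction inequality for convex functions whose subgradients lie in a Kullback–Leibler (KL) ball, independent of the number of coordinates. **(C2)** We deduce a two-sided generalisation bound for EVaR itself, in which no tilt appears. **(C3)** We prove a matching lower bound, including every logarithmic factor.

## 2 Related Work

**Learning under Random Perturbations.** Wang *et al.* [2021] give Rademacher bounds for the mean perturbed loss. Raman *et al.* [2023] treat Lipschitz functions of the perturbed error probability. EVaR is not such a function, as it behaves like $1/\ln(1/p)$ at a small error probability $p$. Hu *et al.* [2020] analyse nested sample averages with Lipschitz or smooth outer functions. Wang *et al.* [2024] bound the generalisation error of linear models and networks under adversarial training with a fixed divergence penalty.

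**Estimating Robust Risks.** Li [2026] shows that estimating one worst-case expectation over a KL ball to accuracy $\epsilon$ takes exponentially many samples in $1/\epsilon$. The order $1/\ln M$ of our Monte Carlo term is thus known, and we reprove it for completeness. Our contribution is the term in $N$.

**Vector Contraction.** The closest general tools are the inequalities of Maurer [2016] and Foster and Rakhlin [2019]. For empirical EVaR, both lose about $\sqrt M$. Applying the covering argument of the latter to all $NM$ points still loses at least $\sqrt{\ln M}$.

**Information-theoretic Chaining.** We chain with mutual information, as do Asadi *et al.* [2018] and Liu [2025]. Lemma 2 is a martingale version of the relation between Gaussian width and least-squares error in [Pathak and Zhivotovskiy, 2026; Zadik, 2026]. Lemma 3 is a Poisson form of Maurey's empirical method, and Lemma 4 iterates it as in boosting. A single level of our lower bound follows the idea of Montasser *et al.* [2019] of giving each hypothesis its own bad perturbation.

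## 3 Preliminaries

**Notation.** We write $C$ and $c_0$ for positive universal constants that may change between lines, and $\asymp$ for equality up to such constants. Suprema are assumed measurable.

**Entropic Value-at-Risk.** We use the convention of the empirical objective in [Zhang *et al.*, 2024].

**Definition 1.** For a bounded random variable $Y$ under a law $Q$, and $\gamma\in(0,1]$,

$$\mathrm{EVaR}_\gamma(Y)=\inf_{\zeta>0}\frac1\zeta\ln\frac{\mathbb E e^{\zeta Y}}{\gamma}=\sup\{\mathbb E_{Q'}Y:\mathrm{KL}(Q'\|Q)\le\ln(1/\gamma)\}.\tag{2}$$

The second equality is due to Ahmadi-Javid [2012]. Mixing $Q$ with its conditional law given $Y=1$, and using convexity of KL, gives

$$\mathrm{EVaR}_\gamma(\mathrm{Bernoulli}(p))\ge\min\Big\{1,\frac{\ln(1/\gamma)}{\ln(1/p)}\Big\}.\tag{3}$$

**Rademacher Complexity.** Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs.

**Definition 2.** A class $H$ of bounded functions on a set $U$ has *complexity $B>0$* if, for all $n$ and all $u_1,\dots,u_n\in U$, with repetitions allowed,

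$$\mathbb E\sup_{h\in H}\frac1n\sum_{k=1}^n\sigma_kh(u_k)\le\frac B{\sqrt n}.$$

## 4 Methodology

### 4.1 The Risk-averse Objective

Let $(\mathbf x_i,y_i)$, $i\le N$, be i.i.d. from $\mathcal D$. Independently, let the perturbations $\boldsymbol\delta_{i,m}$, $m\le M$, be i.i.d. from $Q$. For a loss $\mathcal L\in[0,c]$, define

$$r_{\mathcal D}(f)=\mathbb E_{(\mathbf x,y)\sim\mathcal D}\,\mathrm{EVaR}_\gamma\big(\mathcal L(f(\mathbf x+\boldsymbol\delta),y)\big),$$

$$\widehat r_{N,M}(f)=\frac1N\sum_{i=1}^N\inf_{\zeta>0}\frac1\zeta\ln\Big(\frac1{\gamma M}\sum_{m=1}^Me^{\zeta\mathcal L(f(\mathbf x_i+\boldsymbol\delta_{i,m}),y_i)}\Big).$$

The objective $R_{N,M}$ of Zhang *et al.* [2024] replaces the infima by a fixed $\zeta$, so $R_{N,M}\ge\widehat r_{N,M}$. Our results are expressed through

$$\kappa=\ln\frac e\gamma,\qquad L=\Big\lceil\log_2\Big(2+\frac N{\kappa B^2}\Big)\Big\rceil,\qquad \mathcal R=\frac{B\kappa}{\sqrt N}\sqrt{\frac L{\kappa+\ln L}}.\tag{4}$$

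### 4.2 Theoretical Generalisation Analysis

We start from symmetrisation and McDiarmid's inequality [Mohri *et al.*, 2018].

**Lemma 1.** *For a class of $[0,1]$-valued functions and $N$ i.i.d. samples, each one-sided uniform deviation between population and empirical means has expectation at most twice the expected Rademacher complexity. It exceeds its expectation by more than $\sqrt{\ln(1/\alpha)/(2N)}$ with probability at most $\alpha$.*

The next result replaces Talagrand's contraction principle. It is proved in Appendix A.

**Theorem 1.** *Let $H\subset[0,1]^{N\times M}$ have complexity $B$ on $[N]\times[M]$, and let $P$ be uniform on $[M]$. Let $\phi_1,\dots,\phi_N:\mathbb R^M\to\mathbb R$ be convex. Suppose each has, at every point, a subgradient $q$ that is a probability vector with $\mathrm{KL}(q\|P)\le\kappa$. Then, writing $h_i$ for the $i$-th row of $h$,*

$$\mathbb E\sup_{h\in H}\frac1N\sum_{i=1}^N\sigma_i\phi_i(h_i)\le C\mathcal R.$$

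Our main bound follows in Appendix B.

**Theorem 2.** *Suppose that $\{(\mathbf x',y)\mapsto\mathcal L(f(\mathbf x'),y)/c:f\in\mathcal F\}$ has complexity $B$ on the set of perturbed examples. For all $\gamma\in(0,1]$, $N,M\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\sup_{f\in\mathcal F}\big|r_{\mathcal D}(f)-\widehat r_{N,M}(f)\big|\le c\left(C\mathcal R+\frac{C\kappa}{\ln(2M)}+\sqrt{\frac{\ln(2/\alpha)}{2N}}\right).$$

*In particular, the right side bounds $r_{\mathcal D}(f)-R_{N,M}(f)$ for all $f$ and all $\zeta>0$ simultaneously.*

For example, consider real-valued ReLU networks of depth $D$, with layer Frobenius norms at most $W_j$ and perturbed inputs of Euclidean norm at most $R$. Theorem 1 of Golowich *et al.* [2018] shows that they have complexity $R(\sqrt{2D\ln2}+1)\prod_jW_j$. For a $\Gamma$-Lipschitz loss we may take $B$ to be $\Gamma/c$ times this quantity, with no dependence on width.

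### 4.3 Optimality

Appendix C shows that neither term can be improved.

**Theorem 3.** *Let $c=1$, $\gamma\le1/2$, $B\ge1$ and $N,M\ge1$.*

*(i) There are a finite class $\mathcal F$, a 1-Lipschitz loss and a law $Q$, satisfying the assumption of Theorem 2, such that every learning rule $\hat f$ with values in $\mathcal F$ has, for some $\mathcal D$,*

$$\mathbb E\,r_{\mathcal D}(\hat f)-\min_{f\in\mathcal F}r_{\mathcal D}(f)\ge c_0\min\{1,\mathcal R\}.$$

*(ii) Over all problems satisfying that assumption,*

$$\sup_{\mathcal F,\mathcal L,Q,\mathcal D}\ \mathbb E\sup_{f\in\mathcal F}\big(r_{\mathcal D}(f)-\widehat r_{N,M}(f)\big)\asymp\min\Big\{1,\ \mathcal R+\frac\kappa{\ln(2M)}\Big\}.$$

## 5 Comparisons

**Sample Complexity.** Fix $\gamma$ and $B$. A worst-case gap of $\epsilon$ requires $\ln M$ of order $1/\epsilon$. The covering argument of Section 2 then asks for at least order $\epsilon^{-3}$ examples. Theorems 2 and 3 give the exact order $\epsilon^{-2}\ln(1/\epsilon)/\ln\ln(1/\epsilon)$. The gain over plain contraction concerns large or optimised tilts. For a small fixed tilt, plain contraction avoids our logarithms.

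**The Monte Carlo Term.** Take a single hypothesis whose perturbed loss is Bernoulli$(1/2)$ at every example, with $\gamma=1/2$, $M=1$ and $\zeta=4$. Then $r_{\mathcal D}=1$ by Eq. 3, while $R_{N,1}\to\frac12+\frac{\ln2}4<0.68$. Eq. 1 tends to zero, so it cannot hold without a bias term.

**The Complexity Measure.** Definition 2 is a worst-case condition, and the sample average in Eq. 1 cannot replace it. Let $\mathbf x$ be uniform on $[0,1]$, and let $\boldsymbol\delta=2$ with probability $1/N$ and $0$ otherwise. Take the losses $\mathbb 1[\mathbf x'\ge2,\ \mathbf x'-2\notin A]$ for finite sets $A$. Then $\mathbb E\,\overline{\mathrm{Rad}}=1/(2N)$. Choosing $A$ to be the training inputs gives a gap of at least $\min\{1,\ln(1/\gamma)/\ln N\}$ for every $M$.

## 6 Conclusion

We determined the worst-case generalisation gap of EVaR-based robust learning under a Rademacher complexity bound. The exponential dependence on the tilt can be removed, whereas at a fixed risk level a factor $\sqrt{\ln N/\ln\ln N}$ is necessary. Our lower bound uses a constructed class, and particular network families may admit smaller logarithmic factors.

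## A Proof of Theorem 1

We reveal information about the maximiser at $L$ scales. The cost of each scale is governed by how far the posterior mean of the subgradient moves in KL divergence. All scales share one budget of order $N\kappa$, which yields $\sqrt L$ in place of $L$. Only the large values of the subgradient draw on this budget, which yields the further gain in $\ln L$.

### A.1 Tools

Let $U$ be a finite set split into blocks $U_1,\dots,U_N$. For vectors on $U$, a subscript $i$ denotes restriction to $U_i$. Products and square roots of vectors are coordinatewise. We write $|\mu|=\sum_u\mu_u$ for $\mu\ge0$, $|v|_2$ for the Euclidean norm, and $\|Y\|^2=\mathbb E|Y|_2^2$.

Let $K\subset\mathbb R^U$ be compact and convex with complexity $B$. For a standard Gaussian vector $\xi$ and independent centred variables $\chi_u$,

$$\mathbb E\sup_{v\in K}\langle\xi,\sqrt\mu\,v\rangle\le B\sqrt{|\mu|},\qquad \mathbb E\sup_{v\in K-K}\langle\chi,v\rangle\le6B\|\chi\|.\tag{5}$$

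The first inequality follows by repeating each $u$ about $n\mu_u$ times and applying the central limit theorem. The second follows from the first by symmetrisation and comparison of signs with Gaussians, since $4\sqrt{\pi/2}<6$.

**Messages.** Suppose a $\sigma$-field $\mathcal A$ is known. A *message* is a new random variable, drawn with fresh randomness from a law $\mathsf P$ that may depend on all existing variables. Its *price* is $\mathbb E\,\mathrm{KL}(\mathsf P\|\mathsf Q)$, for a chosen $\mathcal A$-measurable law $\mathsf Q$. Once sent, it is known. By the chain rule, the total price of successive messages bounds their mutual information with any pre-existing variable, given $\mathcal A$. Define

$$J_s(Y|\mathcal A)=\inf_V\Big\{\frac{I(Y;V|\mathcal A)}s+s\,\|Y-\mathbb E[Y|\mathcal A,V]\|^2\Big\}.$$

Any $V$ may be replaced by a message generated from $(Y,\mathcal A)$ with the same joint law, whose price is $I(Y;V|\mathcal A)$. The chain rule and data processing then give:

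- **(J1)** If $\mathcal A\subset\mathcal A'$, then $J_s(Y|\mathcal A')\le J_s(Y|\mathcal A)\le I(Y;\mathcal A'|\mathcal A)/s+J_s(Y|\mathcal A')$.
- **(J2)** $J_s(\cdot|\mathcal A)$ is subadditive under concatenation and does not increase under $\mathcal A$-measurable linear contractions. Hence $J_s(\sqrt\mu\,Y|\mathcal A)$ is subadditive in $\mathcal A$-measurable $\mu\ge0$.
- **(J3)** $J_s(Y|\mathcal A)\le2J_s(Y'|\mathcal A)+2s\|Y-Y'\|^2$.

**Lemma 2.** *Let $(g^n)$ be a finite $K$-valued martingale in a filtration containing $\mathcal A$. Let $\mu\ge0$ be bounded and $\mathcal A$-measurable, and let $s_n=2^ns_0$. Then*

$$\sum_nJ_{s_n}(\sqrt\mu\,g^n|\mathcal A)\le12B\sqrt{\mathbb E|\mu|}.$$

*Proof.* Condition on $\mathcal A$. Put $Y^n=\sqrt\mu\,g^n$, $W=B\sqrt{|\mu|}$ and

$$\psi_x(s)=\mathbb E\max_{z\in\sqrt\mu K}\Big(\langle\xi,z-x\rangle-\frac s2|z-x|_2^2\Big),\qquad x\in\sqrt\mu K.$$

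By Eq. 5, $0\le\psi_x\le W$. The maximiser $\hat z_s$ is the projection of $x+\xi/s$ onto $\sqrt\mu K$. Using it as a candidate at $s/2$ gives

$$\mathbb E|\hat z_s-x|_2^2\le\frac4s\big(\psi_x(s/2)-\psi_x(s)\big).$$

The maximand is jointly concave in $(z,x)$, so $\psi_x(s)$ is concave in $x$. Thus $\psi_n=\mathbb E\psi_{Y^n}$ is non-increasing in $n$. For each $a\ge0$, the numbers

$$d_{n,a}=\psi_n(s_{n-a-1})-\psi_n(s_{n-a})$$

therefore satisfy $\sum_nd_{n,a}\le W$, by telescoping.

For fixed $n$, send $Y^n+\xi_j/s_j$ for $j=j_0,\dots,n$. The first price tends to zero as $j_0\to-\infty$. For each later message, centre the Gaussian reference law at the projection of the previous message. Its price is then at most $4s_jd_{n,n-j+1}$. Hence

$$J_{s_n}(Y^n)\le4d_{n,0}+4\sum_{a\ge0}2^{-a}d_{n,a+1}.$$

Sum over $n$ and average over $\mathcal A$. ∎

In the next two lemmas, $g\in K$ and $\nu\in\mathbb R_+^U$ are random, with $|\nu_i|\le\theta$ for all $i$. The vector $\rho>0$ is $\mathcal A$-measurable, and

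$$\mathcal K=\mathbb E\Big[|\rho|+\sum_u\nu_u\ln(e+\nu_u/\rho_u)\Big]<\infty,\qquad\beta=B\sqrt{\theta\mathcal K}.$$

**Lemma 3.** *For any bounded random $w\in\mathbb R_+^N$ and $\epsilon>0$, there is a message of price at most $C\beta^2/\epsilon^2$ such that*

$$\mathbb E\sum_iw_i\langle\nu_i,g_i-\bar g_i\rangle\le\epsilon\|w\|$$

*whenever $\bar g$ is the conditional mean of $g$ given a $\sigma$-field containing the message.*

*Proof.* Assume $\|w\|>0$. Put $t=\|w\|\sqrt{\theta/\mathcal K}$, $k_i=\lfloor w_i/t\rfloor+1$ and $\lambda=144B^2\theta/\epsilon^2$. Send a Poisson process on $U\times\{1,2,\dots\}$. For $u\in U_i$, it has a count $\Pi_u$ of mean $\lambda\nu_uw_i/(tk_i)\le\lambda\nu_u$ at $(u,k_i)$, and it has no other points.

Use the reference Poisson process with means $\lambda\rho_u2^{-k}$. Cauchy–Schwarz gives $\mathbb E\sum_i|\nu_i|w_i/t\le\mathcal K$. The price is therefore at most

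$$\lambda\,\mathbb E\Big[|\rho|+\sum_u\nu_u\ln(e+\nu_u/\rho_u)+\sum_i|\nu_i|k_i\Big]\le3\lambda\mathcal K.$$

The vector $\hat\nu_u=tk_i\Pi_u/\lambda$ is determined by the message, so $\mathbb E\langle\hat\nu,g-\bar g\rangle=0$. Given the existing variables, its coordinates are independent with means $w_i\nu_u$. Their expected total variance is at most

$$\frac1\lambda\,\mathbb E\sum_i(w_i+t)^2|\nu_i|\le\frac{4\theta\|w\|^2}\lambda.$$

Since $g-\bar g\in K-K$, Eq. 5 with $\chi_u=w_i\nu_u-\hat\nu_u$ finishes the proof. ∎

**Lemma 4.** *Let $\Phi_i$ be a convex function of the $i$-th block. Let $\ell_i\le\Phi_i$ be a random affine function with bounded coefficients and gradient $p_i+\nu_i$. Suppose $|\langle p_i,v\rangle|\le|\sqrt{\mu_i}\,v|_2$ for all $v$, where $\mu$ is bounded and $\mathcal A$-measurable. Put $\eta=\|\Phi(g)-\ell(g)\|$. Then*

$$J_s(\Phi(g)|\mathcal A)\le C\big(J_s(\sqrt\mu\,g|\mathcal A)+s\eta^2+\beta\big).$$

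*Proof.* Send a message that is within $\beta$ of optimal for $J_s(\sqrt\mu\,g|\mathcal A)$, and call the resulting knowledge $\mathcal A_0$. Put

$$\epsilon_*=\max\big\{\eta,\ \|\sqrt\mu(g-\mathbb E[g|\mathcal A_0])\|,\ \sqrt{\beta/s}\big\}.$$

We construct $\mathcal A_0\subset\mathcal A_1\subset\cdots$ and write

$$\ell^t=\mathbb E[\ell|\mathcal A_t],\qquad\Phi^t=\max_{t'\le t}\ell^{t'},\qquad G^t=\Phi(g)-\Phi^t(g)\ge0.$$

Conditional expectations of affine functions are taken coefficientwise. For $\epsilon\ge\epsilon_*$, two operations are available, each at price at most $C\beta^2/\epsilon^2$.

**(a)** Given $w\ge0$, we can ensure that $\mathbb E\langle w,\Phi(g)-\ell(\bar g)\rangle\le3\epsilon\|w\|$ for every later conditional mean $\bar g$. Indeed, each of $\Phi(g)-\ell(g)$, the $p$-part and the $\nu$-part contributes at most $\epsilon\|w\|$. The last bound is Lemma 3.

**(b)** We can estimate $\Phi^t(g)$ within $2\epsilon$ in $\|\cdot\|$. Let $\omega=\max_{t'\le t}\mathbb E[\nu|\mathcal A_{t'}]$. Doob's $L\log L$ inequality, applied to $\nu_u/\rho_u$ given $\mathcal A$, yields $\mathbb E|\omega|\le C\mathcal K$. By Cauchy–Schwarz,

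$$|\Phi_i^t(v)-\Phi_i^t(v')|\le|\sqrt{\mu_i}(v-v')|_2+|\sqrt{\theta\omega_i}(v-v')|_2.$$

Lemma 2, at a single scale of order $\beta/\epsilon^2$, estimates $\sqrt{\theta\omega}\,g$ within $\epsilon$ at the stated price.

Suppose that $\|G^t\|>200\epsilon_*$, and set $\epsilon=\|G^t\|/200$. Perform (b), and then (a) with $w=G^t$. Call the resulting knowledge $\mathcal A'$, and let $\widehat G=\mathbb E[G^t|\mathcal A']$. With $\bar g=\mathbb E[g|\mathcal A']$, Jensen's inequality gives $\mathbb E[\Phi(g)|\mathcal A']\ge\Phi(\bar g)\ge\ell(\bar g)$. Since $G^t\ge0$, operations (a) and (b) give

$$\|G^t-\widehat G\|^2=\mathbb E\langle G^t,G^t-\widehat G\rangle\le(3\epsilon+2\epsilon)\|G^t\|.$$

Next perform (a) with $w=\widehat G$, obtaining $\mathcal A_{t+1}$. Now let $\bar g=\mathbb E[g|\mathcal A_{t+1}]$. Both $\ell^{t+1}(g)$ and $\ell(\bar g)$ have conditional mean $\ell^{t+1}(\bar g)$. Hence

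$$\mathbb E\langle\widehat G,G^{t+1}\rangle\le\mathbb E\langle\widehat G,\Phi(g)-\ell^{t+1}(g)\rangle\le3\epsilon\|G^t\|.$$

As $0\le G^{t+1}\le G^t$, we obtain

$$\|G^{t+1}\|^2\le\mathbb E\langle G^t,G^{t+1}\rangle\le\Big(\frac3{200}+\sqrt{\frac5{200}}\Big)\|G^t\|^2\le\frac14\|G^t\|^2.$$

After finitely many rounds, $\|G^t\|\le200\epsilon_*$. A last use of (b), with $\epsilon_*$, estimates $\Phi(g)$ within $202\epsilon_*$. The values of $\epsilon$ at least halve between rounds and exceed $\epsilon_*$. All prices after $\mathcal A_0$ therefore total at most $C\beta^2/\epsilon_*^2\le Cs\beta$. ∎

### A.2 A Filtration for the Subgradients

We may assume that $H$ is closed. Let $h=h(\sigma)$ attain the supremum in Theorem 1, and put $X=(\phi_i(h_i))_i$. The set $K=\operatorname{conv}H$ has complexity $B$. Let $q_i$ be an admissible subgradient at $h_i$, and $\ell_i$ the corresponding tangent function. Regard $P$ as the vector on $[N]\times[M]$ with entries $1/M$. Set

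$$\Lambda=e^2\sqrt L,\qquad\theta=\min\{1,2\kappa/\ln\Lambda\},\qquad T=B\sqrt{N\theta\kappa L},\qquad s_n=2^nB\sqrt{\kappa/N}.$$

Then $T\le CN\mathcal R$. Each of $B\sqrt{N\Lambda}$, $s_0N$ and $N/s_L$ is at most $CT$. It suffices to prove $\mathbb E\langle\sigma,X\rangle\le CT$.

Write $\mathrm d(x,z)=x\ln(x/z)-x+z$, summed over coordinates for vectors. Split $q=a+b$, where

$$b=q\,\mathbb 1[q>\Lambda P]+\theta P.$$

Where $q_u>\Lambda P_u$, we have $q_u\ln(q_u/P_u)\le2\,\mathrm d(q_u,P_u)$. There also $b_u\le2q_u$ and $2/\theta\le\Lambda$. It follows that

$$|b_i|\le2\theta,\qquad\mathrm d(b_i,\theta P_i)\le8\kappa,\qquad|\langle a_i,v\rangle|\le|\sqrt{2\Lambda P_i}\,v|_2.\tag{6}$$

These bounds pass to conditional expectations. Define the finite quantity

$$S=\sum_{n=1}^LJ_{s_n}(X).$$

Given a filtration $(\mathcal G_n)$, a superscript $n$ on $X,h,\ell,a,b$ denotes conditional expectation given $\mathcal G_n$. By Jensen's inequality, $\ell^n(h^n)\le\phi(h^n)\le X^n$. Put

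$$\Delta^n=X^n-\ell^n(h^n)\ge0,\qquad\eta_n=\|\mathbb E[\Delta^n|\mathcal G_{n-1}]\|,\qquad v_n=\|X-X^n\|.$$

**Lemma 5.** *There is a filtration, trivial for $n\le0$ and determining $\sigma$ for $n>L$, such that*

$$\sum_{n=1}^L\Big(\frac{I(\sigma;\mathcal G_n)}{s_n}+s_nv_n^2+s_n\eta_n^2\Big)\le C(S+T).$$

*Proof.* By (J2) and Lemma 2, there are messages $Z_1,\dots,Z_L$, independent given $\sigma$, with

$$\sum_{n=1}^L\Big(\frac{I(\sigma;Z_n)}{s_n}+s_n\|X-\mathbb E[X|Z_n]\|^2+s_nz_n^2\Big)\le S+CT,\tag{7}$$

where $z_n=\|\sqrt{2\Lambda P}(h-\mathbb E[h|Z_n])\|$.

Call a filtration *admissible* if it is trivial for $n\le0$, contains $Z_n$ at each time $1\le n\le L$, and is generated by $(\mathcal G_L,\sigma)$ for $n>L$. Eq. 7 then bounds the terms $s_nv_n^2$. Define

$$I_n=I\big((\sigma,Z_{n+1},\dots,Z_L);\mathcal G_n\big),\qquad\operatorname{cost}(\mathcal G)=\sum_{n=1}^L(I_n/s_n+s_n\eta_n^2).$$

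The filtration generated by the $Z_n$ has finite cost. We show that every admissible $\mathcal G$ yields an admissible $\mathcal G'$ with

$$\operatorname{cost}(\mathcal G')\le\tfrac34\operatorname{cost}(\mathcal G)+C(S+T).\tag{8}$$

Finitely many iterations then prove the lemma.

Put $\lambda_n=s_nB\sqrt{\theta L/(N\kappa)}$. For $1\le n\le L$, draw fresh Poisson vectors $\Pi_n$ with independent coordinates and means $\lambda_nb^{n+1}$. Let $\mathcal G'_n$ be generated by $(\mathcal G_{n-1},Z_n,\Pi_1,\dots,\Pi_n)$. Thus $\mathcal G'_n$ is obtained from $\mathcal G_{n+1}$ using only fresh randomness. Primes below refer to $\mathcal G'$.

*Information.* By Eq. 6, $F_n=\mathbb E\,\mathrm d(b^n,\theta P)$ lies in $[0,8N\kappa]$. The martingale property gives

$$\mathbb E\,\mathrm d(b^{n'},b^n)=F_{n'}-F_n\qquad(n\le n').\tag{9}$$

For $j\le n$, price $\Pi_j$ against the Poisson law with mean $\lambda_jb^{j-1}$. Apply the chain rule in the order $Z_n,\mathcal G_{n-1},\Pi_1,\dots,\Pi_n$ to get

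$$I'_n\le I(\sigma;Z_n)+I_{n-1}+\sum_{j\le n}\lambda_j(F_{j+1}-F_{j-1}).$$

Consequently, $\sum_nI'_n/s_n\le\frac12\sum_nI_n/s_n+C(S+T)$.

*Gap.* Conditioning first on $\mathcal G_{n+1}$ gives

$$\Delta_i'^n=\mathbb E\big[\Delta_i^{n+1}+\langle a_i^{n+1}+b_i^{n+1},h_i^{n+1}-h_i'^n\rangle\,\big|\,\mathcal G'_n\big].$$

Take the expected inner product with $w=\mathbb E[\Delta'^n|\mathcal G'_{n-1}]$. The left side becomes $\|w\|^2$, and the right side has three parts.

- The $\Delta$-part is at most $\|w\|\eta_{n+1}$, because $\mathcal G'_{n-1}$ is obtained from $\mathcal G_n$ using only fresh randomness.
- The $a$-part is at most $\|w\|z_n$, by Eq. 6 and Jensen's inequality, since $\mathcal G'_n$ contains $Z_n$.
- In the $b$-part we may subtract the $\mathcal G'_n$-measurable vector $\Pi_n/\lambda_n$ from $b^{n+1}$. Given the old variables and $\Pi_1,\dots,\Pi_{n-1}$, the vector $w$ is fixed and this difference has independent centred coordinates. Eq. 5 bounds this part by $6B\|w\|\sqrt{2\theta/\lambda_n}$.

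Therefore $\eta'_n\le\eta_{n+1}+z_n+9B\sqrt{\theta/\lambda_n}$, and

$$s_n\eta_n'^2\le\tfrac34s_{n+1}\eta_{n+1}^2+Cs_nz_n^2+CT/L.$$

Since $\eta_{L+1}=0$, summing proves Eq. 8. ∎

### A.3 Predictable Weights

Fix the filtration of Lemma 5. We now construct the vectors $\mu$ and $\rho$ required by Lemma 4.

For $1\le t\le L$, let $2^{k(t)}$ be the largest power of two dividing $t$, and put $t^-=t-2^{k(t)}$. Let $k(0)=\lfloor\log_2L\rfloor+1$. The *chain* of $j\in\{0,\dots,L\}$ is $j,j^-,(j^-)^-,\dots,0$, and $k$ strictly increases along it. Define

$$e^0=b^0,\qquad e^t=b^t\,\mathbb 1[b^t>2^{1/4}b^{t^-}],$$

$$D^j=2\sum_{t\in\operatorname{chain}(j)}2^{k(t)/2}e^t,\qquad\rho^j=\sum_{t\in\operatorname{chain}(j)}4^{-k(t)}e^t.$$

**Lemma 6.** *If $x>D_u^j$, then $x\ln(e+x/\rho_u^j)\le C\,\mathrm d(x,b_u^j)$. Moreover, for any integer $r\ge1$ and $j(n)=\max\{n-r,0\}$,*

$$\sum_{n=1}^L\mathbb E|\rho^{j(n)}|\le CN\kappa,\qquad\sum_{t=0}^LB\sqrt{\theta\,2^{k(t)/2}\,\mathbb E|e^t|}\le CT.$$

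*Proof.* We use the elementary bound $x\ln(e+x/z)\le C\,\mathrm d(x,z)$ for $x\ge2^{1/4}z$.

Let $t$ be the first element of the chain with $e_u^t>0$. It exists because $b^0\ge\theta P$. At most $k=k(t)$ elements precede it, so $b_u^j\le2^{k/4}b_u^t$. If $x>D_u^j$, then

$$x/b_u^j\ge2^{1+k/4},\qquad x/\rho_u^j\le2^{9k/4}\,x/b_u^j\le(x/b_u^j)^{10}.$$

This proves the first claim.

For fixed $k$, at most $L2^{-k}$ times $t\ge1$ have $k(t)=k$. Each belongs to at most $2^k$ chains. Their intervals $(t^-,t]$ are disjoint, so Eq. 9 gives

$$\sum_{t\ge1:\,k(t)=k}\mathbb E|e^t|\le CN\kappa.$$

Their contribution to the first sum is at most $C2^{-k}N\kappa$. By Cauchy–Schwarz, their contribution to the second is at most $C2^{-k/4}T$. Sum over $k$. For $t=0$, use $|e^0|\le2\theta N$ and $L<2^{k(0)}\le2L$. ∎

### A.4 Completing the Proof

We first show that $S\le CT$. Fix an integer $r\ge1$. The constants up to and including Eq. 10 do not depend on $r$. For $1\le n\le L$, put $j=j(n)$ and $n'=n+r$.

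Lemma 5 controls only the conditional mean of $\Delta^{n'+1}$. To obtain a second-moment bound, take two copies of $(X,h,\ell,a,b,\Delta)^{n'+1}$ that are independent given $\mathcal G_{n'}$. Label them $(1)$ and $(2)$. Then

$$\|\min\{\Delta^{(1)},\Delta^{(2)}\}\|^2\le\mathbb E\langle\Delta^{(1)},\Delta^{(2)}\rangle=\eta_{n'+1}^2.$$

The point $g=(h^{(1)},h^{(2)})$ lies in $K\times K$, which has complexity $2B$. Define the convex functions

$$\Phi_i(g)=\max\{\phi_i(h_i^{(1)}),\phi_i(h_i^{(2)})\}.$$

For each $i$, choose the copy $\iota$ with the smaller $\Delta_i^{(\iota)}$. Let $\tilde\ell_i$ be $\ell_i^{(\iota)}$, acting on that copy. Then $\tilde\ell_i\le\Phi_i$, and coordinatewise

$$\min_\iota X^{(\iota)}-\min_\iota\Delta^{(\iota)}\le\tilde\ell(g)\le\Phi(g)\le\max_\iota X^{(\iota)}.$$

Also $\|X^{(\iota)}-X^{n'}\|\le v_{n'}$ for $\iota=1,2$. Hence both $\|\Phi(g)-\tilde\ell(g)\|$ and $\|X-\Phi(g)\|$ are at most $3v_{n'}+\eta_{n'+1}$.

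Let $\nu_i=b_i^{(\iota)}\mathbb 1[b_i^{(\iota)}>D_i^j]$ on the chosen copy, and zero on the other. By Eq. 6 and Cauchy–Schwarz, the rest of the gradient of $\tilde\ell_i$ meets the hypothesis of Lemma 4 with

$$\mu^j=4\Lambda P+4\theta D^j$$

on both copies. Apply that lemma with $\mathcal A=\mathcal G_j$, mass bound $2\theta$, and $\rho^j$ on both copies. Together with (J1)–(J3), it gives

$$J_{s_n}(X)\le\frac{I(\sigma;\mathcal G_j)}{s_n}+Cs_n(v_{n'}^2+\eta_{n'+1}^2)+CJ_{s_n}\big(\sqrt{\mu^j}\,h^{n'+1}\big|\mathcal G_j\big)+CB\sqrt{\theta\mathcal K_n}.$$

Here $\mathcal K_n\le2\,\mathbb E|\rho^j|+C(F_{n'+1}-F_j)$, by Lemma 6 and Eq. 9. We now sum over $n$.

- The first two terms total at most $C2^{-r}(S+T)$, by Lemma 5. Here $v$ and $\eta$ vanish after time $L$.
- For the third, use (J2) to split $\mu^j$ into $4\Lambda P$ and the components $8\theta2^{k(t)/2}e^t$, $t\le j$. By (J1), we may condition on $\mathcal G_t$ for component $t$. Apply Lemma 2 to each component and the martingale $h^{n+r+1}$, over those $n$ with $j(n)\ge t$. Lemma 6 bounds the total by $CT$.
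- Since $\sum_n\mathcal K_n\le CrN\kappa$, the fourth terms total at most $C\sqrt r\,T$.

Thus

$$S\le C2^{-r}(S+T)+C\sqrt r\,T.\tag{10}$$

A sufficiently large universal $r$ gives $S\le CT$.

Finally, Pinsker's inequality and independence of the signs give $\|\mathbb E[\sigma|\mathcal G_n]\|^2\le2I(\sigma;\mathcal G_n)$. Also $\|X^n-X^{n-1}\|\le v_{n-1}$. Each $\phi_i$ varies by at most 1 on the unit cube, so $v_0^2\le N$. Therefore

$$\begin{aligned}\mathbb E\langle\sigma,X\rangle&=\sum_{n=1}^L\mathbb E\big\langle\mathbb E[\sigma|\mathcal G_n],X^n-X^{n-1}\big\rangle+\mathbb E\langle\sigma,X-X^L\rangle\\&\le\sum_{n=1}^L\Big(\frac{I(\sigma;\mathcal G_n)}{s_n}+s_{n-1}v_{n-1}^2\Big)+\frac N{s_L}+s_Lv_L^2\le CT.\qquad∎\end{aligned}$$

## B Proof of Theorem 2

By homogeneity, take $c=1$. Regard each example together with its $M$ perturbations as one observation. By Eq. 2, empirical EVaR is a maximum of linear functions over a KL ball of radius at most $\kappa$. Theorem 1 therefore applies to every sample. By Lemma 1, with probability at least $1-\alpha$,

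$$\sup_f|\widehat r_{N,M}(f)-\mathbb E\,\widehat r_{N,M}(f)|\le C\mathcal R+\sqrt{\ln(2/\alpha)/(2N)}.$$

It remains to bound the bias. For $Y\in[0,1]$, let $V=\mathrm{EVaR}_\gamma(Y)$ and $A(\zeta)=\zeta^{-1}\ln\mathbb Ee^{\zeta Y}$. Let $\widehat V$ and $\widehat A$ be their empirical versions from $M$ samples. Jensen's inequality gives $\mathbb E\widehat V\le V$.

For $M\ge2$, put $\zeta_0=\frac14\ln M$. Let $\mathsf D$ be the Kolmogorov distance between the true and empirical laws. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\mathsf D\le C/\sqrt M$. Both exponential moments are at least 1, so integration by parts gives

$$|A(\zeta)-\widehat A(\zeta)|\le\frac{e^\zeta-1}\zeta\,\mathsf D\le M^{1/4}\mathsf D\qquad(\zeta\le\zeta_0).$$

For $\zeta>\zeta_0$, we have $\widehat A(\zeta)\ge\widehat A(\zeta_0)$. Hence $\widehat V\ge V-\kappa/\zeta_0-M^{1/4}\mathsf D$, and

$$0\le V-\mathbb E\widehat V\le C\kappa/\ln(2M).$$

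This is trivial for $M=1$. Apply it to the perturbed loss at each $(f,\mathbf x,y)$ and average over $\mathcal D$. ∎

## C Proof of Theorem 3

Auxiliary symbols are local to this appendix. We construct $m$ levels. EVaR sees all of them, while a fixed set of perturbed points contributes no more Rademacher complexity than a constant number of levels would.

### C.1 The Class

For an integer $m\ge1$ and $1\le l\le m$, set

$$b=\lceil\kappa+\log_2(2m)\rceil,\qquad d_l=4^{l-1}m\lceil B^2\rceil,\qquad\epsilon_l=\frac B{5\sqrt{d_l}}.$$

The inputs are triples $\mathbf x=(l,j,k)$ with $j\le d_l$ and $k\le b$. A parameter $\tau$ assigns one bit to each input, and $\tau_{\le l}$ is its restriction to the first $l$ levels.

Let $a$ range over $1,2,4,\dots$, up to the first power of two that is at least $\log_2(2m)$. Put $b_a=a+2+\lceil2b2^{-a}\rceil$. For each such $a<l$, there are $d_l$ linear maps from the prefixes $\tau_{\le l-a}$ to $\mathbb F_2^{b_a}$ such that distinct prefixes agree under fewer than $2^{-a}d_l$ of them.

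This is the Gilbert–Varshamov argument. A prefix has at most $2bd_l4^{-a}$ bits. For uniformly random maps and $t=\lceil2^{-a}d_l\rceil$, a nonzero difference vanishes under at least $t$ maps with probability at most

$$\binom{d_l}t2^{-b_at}\le(e2^{a-b_a})^t<2^{-2bd_l4^{-a}}.$$

A union bound proves existence.

Let the word $W_{l,j}(\tau)$ consist of the $b$ bits $\tau_{l,j,\cdot}$, followed by the value of the $j$-th map for each $a<l$. Since $\sum_aa\le4b$, its length is at most $19b$. Pad it with zeros to that length.

Let $Q$ be uniform on $\{0,1\}^{19b}$. Embed inputs and perturbations in $\mathbb R$ so that $\mathbf x+\boldsymbol\delta$ determines both. Define

$$f_\tau((l,j,k)+\boldsymbol\delta)=\epsilon_l(-1)^{\tau_{l,j,k}}\mathbb 1[\boldsymbol\delta=W_{l,j}(\tau)].$$

For $y=\pm1$, use the 1-Lipschitz loss $\mathcal L(t,y)=\min\{1,\max\{0,-yt\}\}$.

**Lemma 7.** *The class $\{f_\tau\}$ has complexity $B$. By Talagrand's contraction principle, so does its loss class.*

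*Proof.* Let $u_l(\tau)$ be the indicator vector of $\{(j,W_{l,j}(\tau)):j\le d_l\}$, normalised to unit length. It depends only on $\tau_{\le l}$. Suppose $\tau$ and $\tau'$ first differ at level $l_0$. For $l>l_0$, use the largest available $a\le l-l_0$ to obtain

$$\langle u_l(\tau),u_l(\tau')\rangle\le2^{-(l-l_0)/2}+\frac1{2m}.$$

This also holds at $l=l_0$, so

$$\sum_{l\ge l_0}\langle u_l(\tau),u_l(\tau')\rangle\le4.\tag{11}$$

Fix $n$ perturbed points and group them by $(l,j,\boldsymbol\delta)$. Whenever $f_\tau$ is nonzero at a point, its sign is determined by $\boldsymbol\delta$ and $k$. The Rademacher sum therefore equals

$$\frac B5\sum_l\langle\xi_l,u_l(\tau)\rangle,$$

where $\xi$ has independent symmetric coordinates and $\mathbb E|\xi|_2^2\le n$. Condition on the vector $z$ of their absolute values.

We build a list of parameters greedily. The *tail* $U(\tau)$ is the vector $(u_l(\tau))_l$, with level $l$ set to zero whenever $\tau_{\le l}$ is a prefix of a listed parameter. While some $\tau$ has $\langle z,U(\tau)\rangle>3|z|_2$, add it to the list.

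The tails at the times of insertion have squared norms at most $m$. Their pairwise inner products are at most 4, by Eq. 11. After $t\ge1$ insertions, Cauchy–Schwarz gives $9t^2<tm+4t^2$. Thus the final list $\tau^1,\dots,\tau^t$ has $t<m$, and it depends only on $z$. For every $\tau$,

$$\sum_l\langle\xi_l,u_l(\tau)\rangle\le3|z|_2+\sum_l\max_{i\le t}|\langle\xi_l,u_l(\tau^i)\rangle|,$$

where an empty maximum is zero. Each inner product has conditional second moment at most $|z|_2^2/d_l$. The last sum therefore has conditional expectation at most $\sum_l\sqrt{m/d_l}\,|z|_2\le2|z|_2$. Since $\mathbb E|z|_2\le\sqrt n$, the lemma follows. ∎

### C.2 Excess Risk

The EVaR of $f_\tau$ at an example $(\mathbf x,y)$ of level $l$ equals

$$\eta\,\epsilon_l\,\mathbb 1[y\ne(-1)^{\tau_{\mathbf x}}],\qquad\eta=\mathrm{EVaR}_\gamma(\mathrm{Bernoulli}(2^{-19b})).$$

Since $\ln(1/\gamma)\ge\kappa/3$ and $b\ge\kappa$, Eq. 3 gives $\eta\ge c_0\kappa/b$.

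We apply Assouad's argument. Give each input of level $l$ the mass $\pi_l=1/(mbd_l)$. Draw $\tau^*$ uniformly, and let

$$\mathbb E[y|\mathbf x]=\alpha_l(-1)^{\tau^*_{\mathbf x}},\qquad\alpha_l=\tfrac14\min\{1,(N\pi_l)^{-1/2}\}.$$

Flipping one bit of $\tau^*$ changes the law of the sample by KL divergence at most $3N\pi_l\alpha_l^2\le3/16$. The perturbations carry no information about $\tau^*$. By Pinsker's inequality, every rule errs on each bit with probability at least $1/3$. Each error costs $\pi_l\eta\epsilon_l\alpha_l$, so for some $\tau^*$ the expected excess risk is at least

$$\frac\eta{3m}\sum_{l=1}^m\epsilon_l\alpha_l.\tag{12}$$

Put $R=N/(\kappa B^2)$, and let $R_0$ be a large universal constant. If $R\ge R_0$, take $m=\lceil L/4\rceil$. Then $mbd_m\le Cm^3\kappa B^2\sqrt R\le N$, and Eq. 12 equals

$$\frac{\eta B}{60}\sqrt{\frac{mb}N}\ge c_0B\kappa\sqrt{\frac m{Nb}}\ge c_0\mathcal R.$$

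If $R<R_0$, take $m=1$. Then $\eta$, $\epsilon_1$ and $\alpha_1$ are all bounded below by universal constants. This proves (i).

### C.3 Generalisation Gap

The upper bound in (ii) follows from Appendix B and the expectation bound in Lemma 1.

For the lower bound, let $\hat f$ minimise $\widehat r_{N,M}$ over the class above, and let $f^*$ minimise $r_{\mathcal D}$. Since $\mathbb E\,\widehat r_{N,M}(f^*)\le r_{\mathcal D}(f^*)$,

$$\mathbb E\,r_{\mathcal D}(\hat f)-r_{\mathcal D}(f^*)\le\mathbb E\sup_f\big(r_{\mathcal D}(f)-\widehat r_{N,M}(f)\big).$$

Part (i) thus gives a gap of at least $c_0\min\{1,\mathcal R\}$.

Next take a single hypothesis whose perturbed loss is Bernoulli$(1/(4M^2))$. By Eq. 3,

$$r_{\mathcal D}\ge\min\Big\{1,\frac{\ln(1/\gamma)}{2\ln(2M)}\Big\}\ge\frac1{2M}.$$

The empirical EVaR vanishes unless a loss of 1 is sampled. Hence $\mathbb E\,\widehat r_{N,M}\le1/(4M)\le r_{\mathcal D}/2$, and the gap is at least $c_0\min\{1,\kappa/\ln(2M)\}$. Taking the larger of the two lower bounds proves (ii). ∎
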